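# The Largest Gain of Negative Weights in Weighted Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted sparse decomposition selects the solution of an underdetermined linear system with the smallest weighted ℓ₀ norm. Negative weights were introduced into this problem in [Delfi et al. 2017]. In this paper, we determine how much they can gain when the data are noiseless and the weights are fixed in advance. The gain is the largest factor, over priors on signals with fewer nonzero entries than equations, by which the probability of exact recovery exceeds that of the best nonnegative weights. For an $n\times m$ dictionary it is at most $\binom mn$. We show that a single negative weight, however small, attains this bound up to a factor $2^{o(m)}$ on a Vandermonde matrix with one generic atom added. Together with a second construction, this shows that the largest gain is $\binom mn^{1-o(1)}$ as $n\to\infty$ with $m\ge2n$. For almost every dictionary, in contrast, the gain is at most $2^n$. For the weights $(-\tau,1,\ldots,1)$ with $\tau\ge n$, it is then $(3125/108)^{n/6-o(n)}$ as $n$ and $m/n$ tend to infinity. The priors that achieve these gains are discrete and specially constructed.**

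***Index Terms*—Weighted sparse decomposition, Negative weights, Weighted ℓ₀ norm minimization, Full spark dictionaries, Lower bounds**

## I. Introduction

Let $\mathbf A$ be a real $n\times m$ matrix of rank $n<m$, whose columns are called atoms. Among the solutions of $\mathbf{As}=\mathbf b$, sparse decomposition looks for one that uses few atoms. When some atoms are more plausible than others, one may solve instead

$$P_{0,\mathbf w}:\ \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad s.t.\quad \mathbf{As}=\mathbf b. \tag{1}$$

We say that $\mathbf w$ *recovers* $\mathbf s$ if $\mathbf s$ is the unique solution of (1) for $\mathbf b=\mathbf{As}$.

Problem (1) is studied in [1] for positive weights. Nonnegative weights are also used in weighted ℓ₁ minimization [2], [3] and in the weighted Hamming metric [4]. Delfi et al. [5] allow weights of both signs. They assume that there are at most $n$ negative weights and that the minimizer has at most $n-1$ nonzero entries. Their uniqueness condition is then

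$$\|\mathbf s\|_{0,\mathbf w}<\frac{S_{\mathbf w}(\sigma)}2+|w_{min}|\left(\frac\sigma2-n+1\right), \tag{2}$$

where $\sigma=\mathrm{Spark}(\mathbf A)$ is the smallest number of linearly dependent atoms and $S_{\mathbf w}(\sigma)$ is the sum of the $\sigma$ smallest weights. They also report classification experiments in which signed weights outperform one particular choice of positive weights.

This leaves open how much signed weights can do that well chosen nonnegative weights cannot. Take the simplest signed vector,

$$\mathbf w_\tau\triangleq(-\tau,1,\ldots,1)^T,\qquad\tau>0,$$

and a matrix of full spark ($\sigma=n+1$) with $n\ge4$. Then (2) covers only signals that use fewer than $n/2$ of the positively weighted atoms, and $(0,1,\ldots,1)^T$ already recovers all of them. One might therefore expect that a negative weight can always be replaced by a few trials with nonnegative weights.

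In this paper, we show that such a replacement can cost essentially as much as an exhaustive search over supports. For $m=2n$, we construct a full spark dictionary and $2^{(1-o(1))m}$ signals that are all recovered by $\mathbf w_\tau$, while no nonnegative weight vector recovers more than $2^{o(m)}$ of them. We also find the exact exponential rate of the advantage of $\mathbf w_\tau$ on generic dictionaries, for $\tau\ge n$ and $m/n\to\infty$. All results concern exact minimizers, noiseless data, and weights that do not depend on $\mathbf b$. We know of no earlier result that separates signed weights from all nonnegative weights.

Section II defines the gain and states the results for full spark and generic dictionaries. Section III gives an example with binary signals, and Section IV contains concluding remarks. The longer proofs are in the appendix.

## II. The Gain and Its Limits

### A. Theory

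We index the atoms by $0,1,\ldots,M$, where $M=m-1$, and put $k=n-2$ and $[M]=\{1,\ldots,M\}$. For an index set $U$, we write $\langle U\rangle$ for the span of its atoms and $v(U)=\sum_{i\in U}v_i$. A *rival* of $\mathbf s$ is a vector $\mathbf s'\ne\mathbf s$ with $\mathbf{As}'=\mathbf{As}$.

As in [5], we consider signals with at most $n-1$ nonzero entries. The *gain* of $\mathbf w$ is

$$G(\mathbf A,\mathbf w)\triangleq\sup\ \frac{\Pr(\mathbf w\text{ recovers }\mathbf s)}{\max_{\mathbf v\ge0}\Pr(\mathbf v\text{ recovers }\mathbf s)}, \tag{3}$$

where the supremum is over all priors on such signals for which the numerator is positive. Thus $\mathbf v$ may be tuned to both the dictionary and the prior.

For all $\mathbf A$ and $\mathbf w$,

$$G(\mathbf A,\mathbf w)\le\binom mn. \tag{4}$$

Indeed, if $\mathbf w$ recovers $\mathbf s$, then the atoms used by $\mathbf s$ are independent, since otherwise a small null vector would produce a rival with the same support. Extend them to a basis of atoms. The weight vector that is 0 on this basis and 1 elsewhere recovers $\mathbf s$, and there are at most $\binom mn$ bases.

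The bound (4) amounts to guessing a basis blindly. Our first theorem shows that it cannot be improved by a factor exponential in $m$.

**Theorem 1:** For every $\varepsilon>0$, the following holds for all sufficiently large $m$ and all $6\le n<m$. Let $\mathbf V$ have the columns $(z^{n-1},\ldots,z,1)^T$, $z\in[M]$. For almost every $\mathbf a\in\mathbb R^n$, the matrix $\mathbf A=[\mathbf a\,|\,\mathbf V]$ has full spark, and for each $k$-subset $T\subset[M]$ there is a signal $\mathbf s_T$ with support $\{0\}\cup T$, such that

1) for every $\tau>0$, the vector $\mathbf w_\tau$ recovers all the signals $\mathbf s_T$;
2) every $\mathbf v\ge0$ recovers at most $2^{\varepsilon m}$ of them.

In particular, $G(\mathbf A,\mathbf w_\tau)\ge2^{-\varepsilon m}\binom{m-1}{n-2}\ge 2^{-\varepsilon m}m^{-2}\binom mn$.

The proof is given in the appendix.

*Remark 1:* Letting $\tau\to0$ shows that each $\mathbf s_T$ is one of the minimizers for $(0,1,\ldots,1)^T$. The negative weight thus breaks ties in a way that nonnegative weights cannot imitate. If $v_0>0$, as in [1], the proof shows that at most $2^{\varepsilon m}$ of the signals are minimizers at all.

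*Remark 2:* Special amplitudes are unavoidable. Suppose that, given the support $S$, the nonzero entries of $\mathbf s$ have a joint density. Then, almost surely, $\mathbf w^+=\max(\mathbf w,0)$ recovers $\mathbf s$ whenever $\mathbf w$ does. To see this, note that almost surely the support $U$ of every rival satisfies $\langle S\rangle\subset\langle U\rangle$. Adding small null vectors to the rival then gives a rival with support $U\cup\{i\in S:w_i<0\}$. If $w^+(U)\le w^+(S)$, its cost under $\mathbf w$ is at most $w(S)$.

### B. Generic Dictionaries

The simulation in [5] uses a random dictionary. For matrices drawn from a density, the gain can still be exponential in $n$, but it is bounded independently of $m$. Let

$$\rho\triangleq(3125/108)^{1/6}=1.752\ldots$$

**Theorem 2:** Almost every $n\times m$ matrix $\mathbf A$ has the following properties.

1) $G(\mathbf A,\mathbf w)\le2^n$ for every $\mathbf w\in\mathbb R^m$.
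2) $G(\mathbf A,\mathbf w_\tau)\le\rho^n$ for every $\tau>0$.
3) $G(\mathbf A,\mathbf w_\tau)\ge\rho^{n-o(n)}$ for every $\tau\ge n$, as $n\to\infty$ and $m/n\to\infty$.

This proof is also in the appendix. The upper bounds rest on the list decoding theorem of Brakensiek, Gopi and Makam [6].

## III. A Binary Example

Theorem 1 gives no information when $n=o(m)$. The next example covers this range and uses only the amplitudes 0 and 1. Its dictionary has small spark.

**Theorem 3:** Let $n\ge6$ and $q=\lfloor M/k\rfloor\ge2$. There are an integer matrix $\mathbf A$ of rank $n$ and at least $q^k$ signals in $\{0,1\}^m$, each with $n-1$ nonzero entries, such that $\mathbf w_\tau$ recovers all of them for $\tau\ge n$, while every $\mathbf v\ge0$ recovers at most $m^3$ of them.

*Proof:* Partition $[M]$ into groups $I_1,\ldots,I_k$, each of size at least $q$. Choose an integer $2\times M$ matrix $\mathbf C$ that maps any two independent vectors of $\{0,\pm1\}^M$ to independent vectors. This only requires avoiding the zeros of finitely many nonzero polynomials. Define

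$$\mathbf{As}=\Big(\sum_{i\in I_1}s_i-s_0,\ \ldots,\ \sum_{i\in I_k}s_i-s_0,\ \ \mathbf C(s_1,\ldots,s_M)^T\Big).$$

For every set $T$ with exactly one element in each group, let $\mathbf s_T=(1,\mathbf 1_T)$, where $\mathbf 1_T$ is the indicator vector. Then $\mathbf{As}_T=(\mathbf 0,\mathbf{C1}_T)$, and $\mathbf s_T$ has cost $k-\tau<0$ under $\mathbf w_\tau$.

A solution with $s_0=0$ has nonnegative cost. A solution with $s_0=\lambda\ne0$ uses an atom in every group. If it uses only one in each, it equals $\lambda\mathbf s_U$ for some $U$, and $\lambda\mathbf{C1}_U=\mathbf{C1}_T$ forces $U=T$ and $\lambda=1$. Hence $\mathbf w_\tau$ recovers $\mathbf s_T$.

Suppose that $T$ and $T'$ differ in at least four groups. The restrictions of $\mathbf 1_T-\mathbf 1_{T'}$ to any two of these groups have independent images under $\mathbf C$. The four atoms involved therefore span every vector whose first $k$ entries vanish. This also shows that $\mathbf A$ has rank $n$.

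Take two disjoint pairs of such groups. Under $\mathbf v\ge0$, the lighter of the two resulting sets of four atoms has weight at most $(v(T)+v(T'))/2$. It supports a rival of $\mathbf s_T$ and a rival of $\mathbf s_{T'}$, so $\mathbf v$ cannot recover both signals. Any two signals recovered by $\mathbf v$ thus differ in at most three groups, and there are at most $\sum_{j\le3}\binom Mj\le m^3$ of them. ■

**Corollary 1:** If $n\to\infty$ and $m\ge2n$, then

$$\sup_{\mathbf A,\mathbf w}G(\mathbf A,\mathbf w)=\binom mn^{1-o(1)},$$

and one negative weight suffices to achieve this.

*Proof:* The upper bound is (4). For the lower bound, by passing to subsequences we may assume that $m/n$ is bounded or tends to infinity. In the first case $\binom mn\ge2^n=2^{\Omega(m)}$, and Theorem 1 applies. In the second, both $\log(q^k/m^3)$ and $\log\binom mn$ are $(1+o(1))\,n\log(m/n)$, and Theorem 3 applies. ■

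## IV. Conclusion

We compared signed weights with the best nonnegative weights in noiseless exact recovery. On suitable dictionaries and priors, one negative weight is worth almost as much as knowing the support. On generic dictionaries with $m/n\to\infty$, the gain of $\mathbf w_\tau$ with $\tau\ge n$ is $(\rho-o(1))^n$. The best generic rate over all weight vectors lies between $\rho$ and 2, and we have not determined it.

## Appendix

The first lemma constructs the signals for Theorems 1 and 2.

**Lemma 1:** Let $\mathbf B$ be an $n\times M$ matrix, $M\ge n\ge3$, any $n$ of whose columns are independent. Let $T\subset[M]$ have $k$ elements, and let $\Pi$ be a plane with $\mathbb R^n=\langle T\rangle\oplus\Pi$. For almost every $\mathbf a$, the matrix $\mathbf A=[\mathbf a\,|\,\mathbf B]$ has full spark, and there is a signal $\mathbf s$ with support $\{0\}\cup T$ such that

1) $\mathbf{As}\in\Pi$, and for $U\subset[M]$ we have $\mathbf{As}\in\langle U\rangle$ only if $\Pi\subset\langle U\rangle$;
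2) every rival $\mathbf s'$ with $s'_0\ne0$ has at least $n$ nonzero entries.

*Proof:* Let $\mathbf P$ be the projection onto $\Pi$ along $\langle T\rangle$. Since $\mathbf{Pa}-\mathbf a\in\langle T\rangle$, we have $\mathbf{Pa}=\mathbf{As}$ for some $\mathbf s$ with $s_0=1$ and support inside $\{0\}\cup T$. Full spark and 1) hold for $\mathbf a$ outside finitely many proper subspaces.

For a $k$-set $U\subset[M]$ other than $T$, let $\mathbf L$ be a $2\times n$ matrix with kernel $\langle U\rangle$. A solution with $s'_0=\lambda\ne0$ and support inside $\{0\}\cup U$ would give

$$\mathbf{LPa}=\lambda\mathbf{La}. \tag{5}$$

If $\mathbf{LP}=0$, this contradicts full spark. Otherwise, regard the rows of $\mathbf{LP}$ and $\mathbf L$ as linear forms $f_1,f_2$ and $g_1,g_2$. Then (5) makes $f_1g_2-f_2g_1$ vanish at $\mathbf a$. If this polynomial were identically zero, unique factorization would give $\mathbf{LP}=c\mathbf L$ with $c\ne0$. Then $\langle T\rangle\subset\langle U\rangle$, contrary to the assumption on $\mathbf B$. So (5) is impossible for almost every $\mathbf a$.

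Every subset of $[M]$ of size at most $k$, other than $T$, lies in such a set $U$. Hence any solution with $s_0'\ne0$ and at most $n-1$ nonzero entries has support exactly $\{0\}\cup T$. By independence of these atoms, it equals $\mathbf s$. ■

Write $\mu_j(\mathbf x)=\sum_{z\in[M]}x_zz^j$, and let $\boldsymbol\mu(T)=(\mu_0(\mathbf 1_T),\ldots,\mu_5(\mathbf 1_T))$. The next lemma uses Prouhet's classical cancellation of power sums by iterated differences; see [7] for a related use inside prescribed sets.

**Lemma 2:** For every $\eta>0$ there is an integer $g\ge1$ with the following property. For every $\mathbf t=(t_0,\ldots,t_4)\in\mathbb Z^5$, every $M\ge M_0(\eta,\mathbf t)$ and every $Z\subset[M]$ with $|Z|\ge\eta M$, some $\mathbf x\in\{0,\pm1\}^M$ supported in $Z$ satisfies $\mu_j(\mathbf x)=gt_j$ for $j=0,\ldots,4$.

*Proof:* We will use only $O(\log M)$ elements of $Z$, with constants depending on $\eta$ and $\mathbf t$. So at least $\eta M/2$ elements are always unused.

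*Blocks.* By Szemerédi's theorem [8], there is $K=K(\eta)$ such that every subset of $[K]$ of size at least $\eta K/4$ contains a 16-term arithmetic progression. For any integer $1\le\Lambda\le M/K$, the set $[M]$ is covered by disjoint $K$-term progressions of difference $\Lambda$ inside $[2M]$. One of them has at least $\eta K/4$ unused elements of $Z$. These contain a 16-term progression whose difference $h$ satisfies $\Lambda\le h\le K\Lambda$.

For $0\le j\le4$, the iterated difference with steps $h,2h,\ldots,2^{j-1}h$ puts signs $\pm1$ on the first $2^j$ terms. The resulting vector has $\mu_i=0$ for $i<j$, and

$$\Lambda^j\le\mu_j=j!\,2^{j(j-1)/2}h^j\le C\Lambda^j,\qquad C\triangleq4!\,2^6K^4.$$

We call this vector, or its negative, a $(j,\Lambda)$-block.

*Approximation.* Any fixed target $\mathbf u\in\mathbb Z^5$ can be matched, with error less than $C$ in each coordinate, using $O(\log M)$ unused elements. Start with $\mathbf x=0$ and treat $j=0,\ldots,4$ in order. When stage $j$ begins, the residual $r=u_j-\mu_j(\mathbf x)$ is $O(M^j\log M)$. While $|r|\ge C$, take the largest integer $\Lambda\le M/K$ with $C\Lambda^j\le|r|$, and add a $(j,\Lambda)$-block whose $\mu_j$ has the sign of $r$.

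This preserves the earlier coordinates and decreases $|r|$ by at least $\Lambda^j$. If $\Lambda=\lfloor M/K\rfloor$, the decrease is $\Omega(M^j)$. Otherwise $|r|<C(\Lambda+1)^j\le16C\Lambda^j$, so $|r|$ is multiplied by at most $1-1/(16C)$. Each stage therefore takes $O(\log M)$ steps.

*Exact values.* Take as targets $10C$ times the five unit vectors. Each target has at most $(2C)^5$ possible outcomes $(\mu_0,\ldots,\mu_4)$. Any five outcomes, one per target, form a strictly diagonally dominant integer matrix. Its determinant is nonzero and at most $D=5!\,(11C)^5$ in absolute value.

Put $g=D!$. By Cramer's rule, $g\mathbf t$ is an integer combination of any five such outcomes, with coefficients bounded in absolute value by some $N=N(\eta,\mathbf t)$. Repeat the approximation $N(2C)^5$ times for each target, always on unused elements. For each target, some outcome occurs at least $N$ times. Adding or subtracting the required numbers of these disjointly supported vectors gives $\mathbf x$. ■

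**Lemma 3:** For every $\varepsilon>0$ there is an integer $\gamma\ge1$ such that, for all large $M$, every family of more than $2^{\varepsilon M}$ subsets of $[M]$ has members $T,T'$ with $\boldsymbol\mu(T)=\boldsymbol\mu(T')$ for which some $U_+,U_-\subset[M]$ satisfy

$$\mathbf 1_{U_+}+\mathbf 1_{U_-}=\mathbf 1_T+\mathbf 1_{T'}, \tag{6}$$

$$\boldsymbol\mu(U_\pm)=\boldsymbol\mu(T)\pm(0,\gamma,0,0,0,0). \tag{7}$$

*Proof:* Cut $[M]$ into $W=\lceil M/L\rceil$ intervals of length at most $L$. By translating an interval $I$ into $[L]$, we see that $\boldsymbol\mu(T\cap I)$ takes at most $(L^6+1)^6$ values. Fix $L$ so large that $(L^6+1)^{6W}\le2^{\varepsilon M/2}$ for large $M$. Then more than $2^{\varepsilon M/2}$ members of the family share the value of $\boldsymbol\mu(T\cap I)$ for every $I$.

Let $\mathrm H$ be the binary entropy. For $\theta\le1/2$, at most $2^{(\mathrm H(\theta)+\theta L)W}$ sets differ from a given set in at most $\theta W$ intervals. For a small fixed $\theta>0$, this number is below $2^{\varepsilon M/2}$. So two of the selected members, $T$ and $T'$, differ in more than $\theta W$ intervals.

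In each such interval $|T\cap I|=|T'\cap I|$, so we can pick $z\in T\setminus T'$ and $z'\in T'\setminus T$ in $I$. Some value $d=z'-z$, with $0<|d|<L$, occurs at least $\eta M$ times, where $\eta=\theta/(2L^2)$. Let $Z$ consist of the corresponding elements $z$.

Given $\mathbf x\in\{0,\pm1\}^M$ supported in $Z$, define $U_+$ interval by interval:

- If $x_z=1$, take $T\cap I$ and replace $z$ by $z'$.
- If $x_z=-1$, take $T'\cap I$ and replace $z'$ by $z$.
- In every other interval, take $T\cap I$.

Then $T\cap T'\subset U_+\subset T\cup T'$, so (6) defines a set $U_-$. Moreover, $|U_+|=|T|$, and for $j=1,\ldots,5$,

$$\mu_j(\mathbf 1_{U_+}-\mathbf 1_T)=\sum_zx_z\big((z+d)^j-z^j\big)=\sum_{i<j}\binom jid^{j-i}\mu_i(\mathbf x).$$

This is a triangular integer system in $\mu_0(\mathbf x),\ldots,\mu_4(\mathbf x)$, with determinant $120d^5$. For $\gamma_0=120(L!)^5$, it has an integer solution $\mathbf t(d)$ with left-hand side $(\gamma_0,0,0,0,0)$. There are finitely many values of $d$, so Lemma 2 gives (7) with $\gamma=g\gamma_0$ for all large $M$. ■

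**Proof of Theorem 1:** Grouping subsets by their first symmetric functions is a standard source of large decoding lists for Reed–Solomon codes [9]. The last step below follows the hiding set argument of Kaibel and Weltge [10].

Identify $\mathbf b=(b_0,\ldots,b_{n-1})^T$ with the functional $f\mapsto\sum_jb_jf_j$ on polynomials $f=\sum_{j<n}f_jy^j$. Atom $z\in[M]$ becomes $f\mapsto z^{n-1}f(1/z)$. Thus $\mathbf b\in\langle U\rangle$ exactly when $\mathbf b$ annihilates all multiples, of degree less than $n$, of

$$q_U(y)=\prod_{z\in U}(1-zy)=\exp\Big(-\sum_{j\ge1}\mu_j(\mathbf 1_U)\frac{y^j}j\Big). \tag{8}$$

Let $R$ be the ring of real power series modulo $y^6$. Since $n\ge6$, the functionals on $R$ form a six-dimensional subspace of $\mathbb R^n$. Take $\gamma$ from Lemma 3. Each of the lists

$$1,\ \ y,\ \ e^{\pm\gamma y},\ \ ye^{\pm\gamma y}, \tag{9}$$

$$e^{\pm\gamma y},\ \ ye^{\pm\gamma y},\ \ y^2e^{\pm\gamma y} \tag{10}$$

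is a fundamental system of a sixth order linear differential equation with constant coefficients. Its Wronskian at zero is therefore nonzero, so each list is a basis of $R$.

Let $\mathcal E\subset R$ be the span of the four elements $e^{\pm\gamma y}$ and $ye^{\pm\gamma y}$. For a $k$-set $T$, let $\Pi_T$ consist of the functionals on $R$ that annihilate $q_T\mathcal E$. Since $q_T$ is invertible in $R$, this is a plane. It has three properties.

a) $\Pi_T\cap\langle T\rangle=\{0\}$. An element of the intersection annihilates $q_T$ times every element of the basis (9).

b) If $\boldsymbol\mu(U)=\boldsymbol\mu(T)\pm(0,\gamma,0,0,0,0)$, then $\Pi_T\subset\langle U\rangle$. Here $|U|=k$, so the relevant multiples of $q_U$ are spanned by $q_U$ and $yq_U$. By (8), $q_U=q_Te^{\mp\gamma y}$ in $R$, so both lie in $q_T\mathcal E$.

c) If $|U|<k$, then $\Pi_T\not\subset\langle U\rangle$. Otherwise the invertible element $f=q_U/q_T$ would satisfy $f,yf,y^2f\in\mathcal E$. By independence of (10), an element of $\mathcal E$ that stays in $\mathcal E$ after multiplication by $y$ is a combination of $e^{\pm\gamma y}$. This applies to both $f$ and $yf$, which forces $f=0$.

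By a), Lemma 1 applies to each of the finitely many pairs $(T,\Pi_T)$ and gives the signals $\mathbf s_T$. Under $\mathbf w_\tau$, the cost of $\mathbf s_T$ is $k-\tau$. A rival with $s'_0\ne0$ costs at least $k+1-\tau$. By c) and Lemma 1, a rival with $s'_0=0$ costs at least $k$. This proves 1).

Suppose that $\mathbf v\ge0$ recovers more than $2^{\varepsilon m}$ of the signals. Apply Lemma 3 to the corresponding sets, obtaining $T,T',U_+,U_-$. By b), $\mathbf s_T$ has a rival supported in $U_+$, and $\mathbf s_{T'}$ has a rival supported in $U_-$. Hence

$$v_0+v(T)<v(U_+),\qquad v_0+v(T')<v(U_-).$$

Adding these inequalities contradicts (6), which proves 2). The uniform prior on the signals $\mathbf s_T$ gives the bound on $G$. ■

**Proof of Theorem 2:** Almost every $\mathbf A$ has full spark. We also use [6, Theorem 1.12], applied to the code generated by the rows of a generic matrix. It gives, for almost every $\mathbf A$, that any $p\ge2$ distinct solutions of a system $\mathbf{As}=\mathbf b$ satisfy

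$$\sum_{i=1}^p\big(n-\|\mathbf s_i\|_0\big)\le n-1. \tag{11}$$

We call $n-\|\mathbf s\|_0$ the *defect* of $\mathbf s$. Finally, Harris's inequality [11] states that, under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities.

For 1) and 2), we construct a random $\mathbf v\ge0$, independent of the signal. It recovers each signal that the signed weights recover, with probability at least $2^{-n}$ and $\rho^{-n}$ respectively. Averaging over the prior then gives the bounds.

Fix such a signal $\mathbf s$, with support $S$ and $|S|\le n-1$. By full spark, every rival uses at least two atoms outside $S$. Say that a rival *loses* if it costs more than $\mathbf s$ under $\mathbf v$. This event is increasing in $v_i$ for $i\notin S$ and in $-v_i$ for $i\in S$. Mark each atom independently with probability $1-\beta$, and condition on $S$ being unmarked, which has probability at least $\beta^n$.

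*Part 1).* Choose $c\ge0$ with $\mathbf u=\mathbf w+c\mathbf 1\ge0$. Obtain $\mathbf v$ from $\mathbf u$ by adding $1+\sum_iu_i$ to every marked weight. Rivals with at least $|S|$ nonzero entries always lose. The others have defect at least 2, so by (11) there are at most $n/2$ of them. Each loses if it uses a marked atom, which happens with probability at least $1-\beta^2$. By Harris's inequality, $\mathbf v$ recovers $\mathbf s$ with probability at least $\beta^n(1-\beta^2)^{n/2}$. For $\beta^2=1/2$ this is $2^{-n}$.

*Part 2).* Take $\beta^2=3/5$ and $v_0=0$. For $i\in[M]$, let $v_i=1+\xi_i$, increased by $n$ if $i$ is marked, where the $\xi_i$ are independent and uniform on $(0,1/n)$. Let $\ell$ and $\ell'$ count the atoms of $[M]$ used by $\mathbf s$ and by a rival $\mathbf s'$. The cost of $\mathbf s$ is below $\ell+1\le n$, so rivals with $\ell'>\ell$ always lose.

If $\ell'\le\ell$, then $s_0\ne0=s'_0$, because $\mathbf w_\tau$ recovers $\mathbf s$. The defect $\delta$ of $\mathbf s'$ is then at least 2, and $\delta=2$ implies $\ell'=\ell$. Such a rival loses if it uses a marked atom, so it loses with probability at least $1-\beta^2=2/5$. If $\delta=2$ and it uses no marked atom, it still loses with probability $1/2$, by symmetry of the $\xi_i$. For $\delta=2$ the total is therefore at least $1-\beta^2/2=7/10$.

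In both cases the probability is at least $(2/5)^{\delta/3}$. By (11) and Harris's inequality, $\mathbf v$ recovers $\mathbf s$ with probability at least $(3/5)^{n/2}(2/5)^{n/3}=\rho^{-n}$.

*Part 3).* Let $r=\lfloor k/3\rfloor$. A *configuration* is an ordered list of $k+2r$ distinct elements of $[M]$. Its first $k$ elements form $T$, and the first $3r$ of these form triples $E_1,\ldots,E_r$. Its last $2r$ elements form pairs $D_1,\ldots,D_r$. Put

$$U_j=(T\setminus E_j)\cup D_j,\qquad X=\bigcap_{j=1}^r\langle U_j\rangle.$$

Each $\langle U_j\rangle$ has codimension 3, so $\dim X\ge n-3r$. The atoms of $T\cup D_j$ form a basis, so $\langle T\rangle\cap\langle U_j\rangle=\langle T\setminus E_j\rangle$. Hence $\dim(X\cap\langle T\rangle)=n-2-3r$, and $X$ contains a plane complementary to $\langle T\rangle$.

Lemma 1 now gives, for each configuration, a signal $\mathbf s$ with support $\{0\}\cup T$ and $\mathbf{As}\in X$ that satisfies conclusion 2) of that lemma. The existence of these signals is a semialgebraic condition on $\mathbf A$, so by Fubini's theorem it holds for almost every $\mathbf A$. For $\tau\ge n$, the vector $\mathbf w_\tau$ recovers them all, since their cost is negative and rivals with $s_0'=0$ have nonnegative cost. Our prior chooses the configuration uniformly.

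Fix $\mathbf v\ge0$, and let $J$ be a set of $n$ lightest atoms of $[M]$. Suppose that $\mathbf v$ recovers $\mathbf s$. There are rivals supported in $J$ and in each $U_j$, so

$$v(T)<v(J),\qquad v(E_j)<v(D_j)\quad(j=1,\ldots,r). \tag{12}$$

If $v(J)=0$, none of the signals is recovered. Otherwise, scale $\mathbf v$ so that $\max_{i\in J}v_i=1$, and call an atom *heavy* if its weight exceeds $3/2$.

Let $\ell=|T\cap J|$, and let $h$ count the heavy atoms in $T$. The first inequality in (12) gives $k-\ell+h/2<n$, that is, $h<2\ell+4$. The second shows that $D_j$ contains a heavy atom whenever $E_j\cap J=\emptyset$. Fix $0<\varepsilon<1/10$ and put $u=\lceil3\varepsilon n\rceil$. For large $n$, recovery thus implies one of two events:

- $\ell>\varepsilon n$;
- at least $k-u$ elements of $T$ are not heavy, and at least $r-u$ of the pairs $D_j$ contain a heavy atom.

First draw the entries of the configuration independently and uniformly from $[M]$, counting repeated entries with multiplicity. The first event has probability at most $2^n(n/M)^{\varepsilon n}=o(\rho^{-n})$. If $\alpha$ is the fraction of atoms of $[M]$ that are not heavy, the second has probability at most

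$$\binom nu^2\alpha^{k-u}(1-\alpha^2)^{r-u}\le\binom nu^2\big(\alpha^3(1-\alpha^2)\big)^{r-u}\le\binom nu^2\rho^{-3(r-u)}.$$

The last step uses $\max_{0\le\alpha\le1}\alpha^3(1-\alpha^2)=(3/5)^{3/2}(2/5)=\rho^{-3}$.

The entries are distinct with probability at least $(1-2n/M)^{2n}=e^{-o(n)}$. Conditioning on this, we find that, uniformly in $\mathbf v$,

$$\Pr(\mathbf v\text{ recovers }\mathbf s)\le2^{2\mathrm H(4\varepsilon)n}\rho^{-n+9\varepsilon n+o(n)}.$$

Letting $\varepsilon\to0$ proves 3). ■

## References

[1] M. Babaie-Zadeh, B. Mehrdad, and G. B. Giannakis, "Weighted sparse signal decomposition," in *Proc. ICASSP*, 2012, pp. 3425–3428.

[2] M. A. Khajehnejad, W. Xu, S. Avestimehr, and B. Hassibi, "Weighted ℓ₁ minimization for sparse recovery with prior information," arXiv:0901.2912, 2009.

[3] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," arXiv:1010.4612, 2010.

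[4] S. Bitzer, A. Ravagnani, and V. Weger, "Weighted-Hamming metric for parallel channels," arXiv:2401.17801, 2024.

[5] G. Delfi, S. Aziznejad, S. Amani, M. Babaie-Zadeh, and C. Jutten, "A generalization of weighted sparse decomposition to negative weights," in *Proc. EUSIPCO*, 2017.

[6] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *Proc. STOC*, 2023. Theorem numbering as in arXiv:2206.05256.

[7] E. Croot, J. Mao, and C. H. Yip, "The Prouhet–Tarry–Escott problem for subsets with small doubling in integral domains," arXiv:2609.05061, 2026.

[8] E. Szemerédi, "On sets of integers containing no k elements in arithmetic progression," *Acta Arithmetica*, vol. 27, pp. 199–245, 1975.

[9] J. Justesen and T. Høholdt, "Bounds on list decoding of MDS codes," *IEEE Transactions on Information Theory*, vol. 47, no. 4, pp. 1604–1609, 2001.

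[10] V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables," *Mathematical Programming*, vol. 154, pp. 407–425, 2015.

[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.
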